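# Reciprocal Learning From Its Own Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reciprocal learning is known to converge when its sample adaption is Lipschitz with a small constant. We ask what happens in self-training if selection and removal of data are left to an adversary. We show that, with soft labels and a strongly convex parameter regularizer, the model still converges. Its whole path has length at most $e^{O(1+\kappa)}$ times an initial radius, where $\kappa$ is the condition number, regardless of sample size and dimension. The exponential is necessary. For ridge regression on $n$ points in $d$ dimensions, the worst-case number of reversals of the fit is $\exp\Theta(m\log(1+\kappa/m))$, with $m=\min(n,d)$. We identify the limit as the fit to the data that are never removed. Without parameter regularization, selection and removal alone can make the iterates dense in the parameter space.

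## 1. Introduction

A model that labels its own training data still needs a curator. Some rule has to decide which inputs get labeled and which old points are discarded. Such rules rely on thresholds, rankings and filters, and are rarely continuous.

Rodemann, Jansen and Schollmeyer [1] describe this interplay of data and parameters as *reciprocal learning*. Their leading example is self-training. Their convergence result for it requires soft labels, regularized or randomized data selection, uniform removal, and a sample adaption with Lipschitz constant below a threshold smaller than one.

This raises a question: how much harm can the curator do if the labels are the model's own? Adding a softly labeled point does not pull on the fit. Once the fit has moved, however, that label is stale and does pull. By deciding which stale labels to keep, the curator might keep the model moving forever.

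We show that this is impossible. Our strategy is to give up on comparing two trajectories, as a contraction argument would. We follow one trajectory and charge its motion to the loss of the removed points. This gives convergence and finite path length with no condition on selection or removal. We then construct a curator who removes points at almost no loss, and who thereby keeps the fit oscillating for exponentially long.

## 2. Reciprocal learning with free sample adaption

Let $\Theta$ be a separable real Hilbert space and $\mathcal Z$ a space of data points $z=(x,y)$. Up to a term free of $\theta$, we write the loss as
$$\ell(z,\theta)=h(z,\theta)+R(\theta),$$
with a data term $h\ge0$ and a regularizer $R$. For a finite measure $\mu$ on $\mathcal Z$, let $|\mu|$ be its mass and put $F_\mu=R+\int h(z,\cdot)\,d\mu(z)$.

**Definition 1 (Free Sample Adaption).** A *run* is a sequence of probability measures and fits
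$$\mathbb P_{t+1}=\mathbb P_t-\rho_t+\nu_t,\qquad \theta_t=\arg\min F_{\mathbb P_t},$$
where $0\le\rho_t\le\mathbb P_t$ is removed, $\nu_t\ge0$ is added, and $|\rho_t|=|\nu_t|$. Both may depend on anything, including the whole history. In an *exchange run*, the sample has $n$ points and one of them is replaced per iteration.

The definition covers batches, reweighting and stochastic selection. Greedy learning, which adds a point to a sample of size $n_t$, is the case $\rho_t=\mathbb P_t/(n_t+1)$. Points carry time stamps, which do not enter the loss, so that copies added at different times can be told apart.

**Condition 1 (Soft Labels).** New data agree with the current model: $h(z,\theta_t)=0$ for $\nu_t$-almost every $z$.

**Definition 2 (Survivors and Generations).** For $s<t$, let $\mu^s_t=\inf_{s\le u<t}(\mathbb P_u-\rho_u)$, the infimum being taken among measures. This is the part of $\mathbb P_s$ that is still present at time $t$. We call $[s,t]$ a *generation* if $\mu_t^s=0$. The *survivors* are $\mu_\infty=\sup_s\inf_{t>s}\mu_t^s$.

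## 3. Examples

In all examples, $\|x\|\le1$ and $R(\theta)=\frac\gamma2\|\theta\|^2$.

**Example 1 (Self-Training).** In logistic regression, let $h$ be the Kullback–Leibler divergence between the label $y\in[0,1]$ and the predicted probability. It differs from cross-entropy by a term free of $\theta$. Soft pseudo-labels, implemented by weighted retraining, satisfy Condition 1.

**Example 2 (Self-Distillation).** In ridge or kernel regression, $h=\frac12(y-\langle x,\theta\rangle)^2$. New points receive the label $\langle x,\theta_t\rangle$.

**Example 3 (Confident Hard Labels).** For $h=\frac12(1-y\langle x,\theta\rangle)_+^2$, hard pseudo-labels $y=\pm1$ satisfy Condition 1 if only points with $|\langle x,\theta_t\rangle|\ge1$ are admitted.

We call a self-labeled point with $x=0$ a *null point*. It occupies a place in the sample without affecting the fit.

## 4. Convergence under free sample adaption: Soft labels suffice

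Unless stated otherwise, we assume Condition 1, finiteness of $F_{\mathbb P_0}$, and the following.

**Assumption 1 (Smooth Data Term).** The function $h\ge0$ is measurable, and convex in $\theta$ with $\beta$-Lipschitz gradient.

**Assumption 2 (Parameter Regularization).** The function $R$ is continuously differentiable and $\gamma$-strongly convex, $\gamma>0$, with minimum $0$ at $\theta_R$.

Put $\kappa=\beta/\gamma$, $\Phi_t=\min F_{\mathbb P_t}$ and $r_0=\sqrt{2\Phi_0/\gamma}$. Evaluating $F_{\mathbb P_{t+1}}$ at $\theta_t$ gives
$$\Phi_t-\Phi_{t+1}\ge\int h(z,\theta_t)\,d\rho_t\ge0.\tag{1}$$
Hence all fits lie within distance $r_0$ of $\theta_R$. This does not exclude endless circling in ever smaller steps. The next lemma is the tool that does.

**Lemma 1 (Cost of Removal).** Let $F=F'+g$. With respect to some Hilbert norm, let $F'$ be differentiable and $1$-strongly convex, and let $g\ge0$ be convex with $k$-Lipschitz gradient. If $F(\theta)\le\Phi$, then
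$$\Phi-\min F'\le(1+k)^2\big(\Phi-\min F+2g(\theta)\big).$$

**Theorem 1 (Every Run Converges).** For all $s<t$,
$$\|\theta_t-\theta_s\|^2\le\frac{16\,e^{2\Gamma}}{\gamma}(\Phi_s-\Phi_t)\tag{2}$$
with $\Gamma=\kappa$. In particular, $\theta_t$ converges in norm. For exchange runs, one may take $\Gamma=n\log(1+\kappa/n)$. For exchange runs of Example 2 in $\mathbb R^d$, one may take
$$\Gamma=\Gamma_*:=m\log(1+\kappa/m),\qquad m=\min(n,d).$$

Inequality (2) controls sums of squared displacements. Our main positive result controls the displacements themselves.

**Theorem 2 (Finite Path Length).** There is an absolute constant $C$ such that every run satisfies
$$\sum_{t\ge0}\|\theta_{t+1}-\theta_t\|\le C e^{C\kappa}\,r_0.$$

The proof sorts the sample by residual size and looks for a gap. Points above the gap are expensive to remove, so they stay for a while. In the meantime the run is confined to a smaller part of the sample, and induction on the mass of that part applies.

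**Theorem 3 (Limit and Rates).**

1. The limit is $\theta_\infty=\arg\min F_{\mu_\infty}$.
2. Over each generation $[s,t]$, we have $\Phi_t\le(1-\frac12e^{-2\Gamma})\Phi_s$.
3. Suppose removal is uniform, that is, $\mathbb E[\rho_t\mid\text{past}]=w_t\mathbb P_t$ for fixed numbers $w_t$. Then, for any selection,
$$\tfrac\gamma2\,\mathbb E\|\theta_t-\theta_R\|^2\le\mathbb E\Phi_t\le\Phi_0\prod_{u<t}\Big(1-\frac{w_u}{1+\kappa}\Big).$$

Uniform removal thus converges on a time scale linear in $\kappa$. For general removal, the exponential dependence cannot be avoided.

**Theorem 4 (Exponentially Many Reversals).** There are absolute constants $c_0,\kappa_0>0$ with the following property. For all $n,d\ge2$ and $\kappa\ge\kappa_0$, Examples 1 and 2 each admit an exchange run in $\mathbb R^d$ with $r_0>0$, a unit vector $e$, and times $t_0<\dots<t_N$ such that
$$N\ge e^{c_0\Gamma_*},\qquad (-1)^k\langle e,\theta_{t_k}\rangle\ge r_0/3\quad(0\le k\le N).$$
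Moreover, each $[t_k,t_{k+1}]$ is a generation.

In Example 2, inequality (2) allows at most $18e^{2\Gamma_*}$ such reversals. The exponent is therefore determined up to a constant factor, simultaneously in $n$, $d$ and $\kappa$. For $n,d\ge\kappa$ we have $\Gamma_*\ge\kappa\log2$, so Theorem 2 is sharp in the same sense.

The construction uses a hierarchy of data points. Before a point is removed, the levels below it move the fit until that point has zero loss. Only the lowest level ever loses anything. Complete proofs are in Appendix A.

## 5. Which self-training algorithms converge?

Convergence in [1] refers to both parameters and data. The data cannot converge under arbitrary selection, but mere continuity is enough. Here $\mathcal Z$ is a bounded subset of Euclidean space and time stamps are ignored.

**Corollary 1 (Data and Parameters).** The pair $(\theta_t,\mathbb P_t)$ converges, with the Wasserstein-1 distance on samples, in either of the following cases.

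1. The added point is a continuous function $z(\theta_t)$, and removal is arbitrary.
2. $\mathbb P_{t+1}=(1-w_t)\mathbb P_t+w_tQ(\theta_t)$, with $Q$ continuous and $\sum_t w_t=\infty$.

No Lipschitz constant enters. The second case includes greedy learning. Its non-convergence in [1, Theorem 5] is due only to the growing sample size.

Theorem 3 also says what convergence is worth.

**Corollary 2 (Amending Self-Training).** In an exchange run, suppose that the originally labeled points are kept and that every pseudo-labeled point is eventually removed. Then the limit minimizes $R+\frac1n\sum_{i\text{ labeled}}h(z_i,\cdot)$. It does not depend on which unlabeled inputs were used.

## 6. Discussion of assumptions

### 6.1 Soft labels

Condition 1 is necessary in Examples 1 and 2. Take a sample with fit $\theta$ that contains a null point. Suppose the labeling rule gives some $x\ne0$ a label other than the soft prediction at $\theta$. Exchanging the null point for this point moves the fit, since its gradient is nonzero. Exchanging it back restores $\theta$, and the run cycles.

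Small deviations are harmless. If $\varepsilon_t=\int h(z,\theta_t)\,d\nu_t$ is summable, the proof of Theorem 1 applies with $\Phi_t+\sum_{u\ge t}\varepsilon_u$ in place of $\Phi_t$.

### 6.2 Parameter regularization

One might hope that strong convexity supplied by the data could replace Assumption 2. It cannot.

**Theorem 5 (Steering Without Regularization).** Consider Example 2 with $R=0$, $d\ge2$ and $n\ge2d+1$. Suppose the initial features include the standard basis, and no parameter interpolates all initial points with $x\neq0$. Then some exchange run satisfying Condition 1 has iterates dense in $\mathbb R^d$. Every empirical risk along this run is $\frac1n$-strongly convex.

An arbitrarily small initial residual thus lets the curator teach the model anything without supplying a single label.

## 7. Related work

### 7.1 Reciprocal learning and performative prediction

Lipschitz conditions on the data response underlie the convergence theory of [1], the generalization bounds of [2], and the retraining results of [3, 4]. Hardt [5] shows that regularization stabilizes strong feedback, and permits arbitrary reweighting of features. In his population model, the risk is minimized separately at each input, so the reweighting cancels. Here predictions share parameters and stale labels persist, so the curator's choices affect the fit.

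### 7.2 Self-distillation

Mobahi, Farajtabar and Bartlett [6] showed that repeated self-distillation on fixed inputs amplifies regularization. Theorem 3 extends this shrinkage to arbitrary curation. Wu, Yang and Sun [7] study the statistical risk of iterated linear self-training.

### 7.3 Incremental optimization

Inequality (1) is the monotonicity familiar from incremental EM [8] and incremental majorization-minimization [9]. The analyses in [9, 10, 11] concern a fixed objective and random, essentially cyclic or recurrent update orders.

### 7.4 Products of projections

For ridge regression, an exchange run can be written as a product of orthogonal projections. With a finite pool of features, convergence then follows from [12] and finite length from Güntürk and Thao [14], with constants that depend on the pool. Inequalities of the form (2) were studied for projections by Kirchheim, Kopecká and Müller [13].

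Our upper bounds allow nonquadratic losses, infinitely many features and growing samples, with constants depending only on $\kappa$. The lowest level of our construction uses the classical idea of turning a vector by many small projections, which also underlies [15]. The quantity $\Gamma_*/2$ is the usual bound on the information gain of a linear kernel [16].

## 8. Discussion

### 8.1 Summary

For convex self-training with soft labels, regularizing the parameters guarantees convergence, and no regularization of the data is needed. The survivors determine the limit. The removal rule determines whether the transient can be exponentially long.

### 8.2 Limitations

We assume exact minimization of convex losses. Sampled labels and oracle labels violate Condition 1, so active learning and bandits are not covered. The constant in Theorem 2 is very large. Theorem 4 uses a carefully designed curator, and its logistic version uses labels close to $1/2$.

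### 8.3 Future work

It remains open whether simple rules, such as removing the point of smallest loss, can produce exponential transients. We also do not know whether $\kappa$ can be replaced by $\Gamma_*$ in Theorem 2 for ridge regression.

## Appendix A. Proofs

A nonnegative function $g$ with $k$-Lipschitz gradient satisfies $\|\nabla g\|^2\le2kg$. Consequently, $\sqrt g$ is $\sqrt{k/2}$-Lipschitz. We use both facts throughout.

### A.1 Proof of Lemma 1

Let $\vartheta$ minimize $F$, and put $D=\Phi-\min F$. Since $\nabla F'(\vartheta)=-\nabla g(\vartheta)$, strong convexity gives
$$\min F-\min F'\le g(\vartheta)+\tfrac12\|\nabla g(\vartheta)\|^2\le(1+k)g(\vartheta).\tag{3}$$
Also $\|\theta-\vartheta\|\le\sqrt{2D}$. Therefore
$$g(\vartheta)\le\big(\sqrt{g(\theta)}+\sqrt{kD}\big)^2\le(2+k)g(\theta)+\frac{2+k}{1+k}\,kD.$$
Together these give $\Phi-\min F'\le(1+k)^2D+(1+k)(2+k)g(\theta)$, which implies the claim. ∎

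### A.2 Proof of Theorem 1

Fix $s$. Write $\mu_s=\mathbb P_s$, $\mu_u=\mu_u^s$ for $u>s$, and $D_u=\Phi_s-\min F_{\mu_u}$. Then
$$D_s=0,\qquad \mu_u\le\mathbb P_u,\qquad 0\le\mu_u-\mu_{u+1}\le\rho_u.$$
In particular, $F_{\mu_u}(\theta_u)\le\Phi_u\le\Phi_s$. Apply Lemma 1 in the norm $\sqrt\gamma\|\cdot\|$, with $F'=F_{\mu_{u+1}}$ and $k_u=\kappa|\mu_u-\mu_{u+1}|$. By (1),
$$D_{u+1}\le(1+k_u)^2\big(D_u+2(\Phi_u-\Phi_{u+1})\big).$$
Whenever $\prod_u(1+k_u)\le e^\Gamma$, iteration yields
$$D_t\le2e^{2\Gamma}(\Phi_s-\Phi_t).\tag{4}$$
Both $\theta_s$ and $\theta_t$ lie in $\{F_{\mu_t}\le\Phi_s\}$, a set of diameter at most $2\sqrt{2D_t/\gamma}$. This proves (2). Since $\Phi_t$ converges, $\theta_t$ is Cauchy.

It remains to bound the product. In general, $\sum_u k_u\le\kappa$. In an exchange run, at most $n$ of the $k_u$ are nonzero, and these equal $\kappa/n$.

In Example 2, apply the lemma instead in the norm given by the Hessian $H_{u+1}$ of $F_{\mu_{u+1}}$. Removing the feature $x$ gives
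$$1+k_u=1+x^\top H_{u+1}^{-1}x/n=\det H_u/\det H_{u+1}.$$
The product is at most $\det(H_s/\gamma)$. The matrix $H_s/\gamma-I$ has rank at most $m$ and trace at most $\kappa$, so this determinant is at most $(1+\kappa/m)^m$. ∎

### A.3 Proof of Theorem 2

**Step 1: Continuous removal.** Fix a horizon $T$ and divide all objectives by $\gamma$. A point then contributes $\frac12r(z,\theta)^2$ per unit mass, where $r=\sqrt{2h/\beta}$ and the sample has mass $\kappa$. The *residual* $r$ is $1$-Lipschitz in $\theta$, and $\|\nabla\frac12r^2\|\le r$.

We split the mass into *grains*. These are the elements of disjoint copies of $\mathcal Z\times[0,1]$ carrying $\kappa\mathbb P_0\otimes\mathrm{Leb}$ and $\kappa\nu_t\otimes\mathrm{Leb}$ for $t<T$. Let $W$ be their total mass. The grains of $\nu_t$ are born at time $t$. During $(t,t+1]$, the fraction $(d\rho_t/d\mathbb P_t)(z)$ of the older living grains at $z$ dies at constant speed.

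The living mass is at most $2\kappa$. Births change neither the fit $\theta$ nor the minimum $\Phi$. The fit follows a continuous path through $\theta_0,\dots,\theta_T$, and it suffices to bound the length of this path.

If deleting a set $S$ of grains moves a minimizer from $\vartheta$ to $\vartheta'$, then $\|\vartheta-\vartheta'\|\le\int_Sr(\cdot,\vartheta)$. The minimum drops by an amount between $\frac12\int_Sr(\cdot,\vartheta)^2$ and $\frac12\int_Sr(\cdot,\vartheta')^2$. Passing to fine time partitions gives the following.

> **(A)** Under continuous deletion, a minimizer travels at most $\int r$, and the minimum drops by $\frac12\int r^2$. The integrals run over the dying grains, with $r$ evaluated at that minimizer at the time of death.

Below, $r$ without an argument is evaluated at the fit $\theta$. Integrands over dead grains are evaluated at the time of death.

**Step 2: Systems.** A *system* consists of a time interval and a set $G$ of grains alive at its start. These are the *background* grains, and they may die. All other living grains, including newborn ones, are *active*.

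Let $F_G$ be the regularizer plus the loss of the living background, with minimizer $\theta_G$. Define the *amplitude*, *inflow* and *dissipation* by
$$v=\sqrt{2(\Phi-\min F_G)},\qquad I=\int_{\text{dead background}}(r+v),\qquad Q=\int_{\text{dead active}}r^2,$$
where deaths are counted from the start of the interval. Then $\|\theta-\theta_G\|\le v$ and $\int_{\text{active}}r^2\le v^2$. Enlarging the background can only decrease $v$.

Let $v_0$ be the initial amplitude. Since $r(\cdot,\theta_G)\le r+v$, fact (A) shows that $\theta_G$ travels at most $I$, and that
$$v^2+Q\le v_0^2+2\int v\,dI.$$
As $I$ is continuous and nondecreasing, this integral inequality gives $v\le v_0+I$ and then $Q\le(v_0+I)^2$. In particular:

> **(B)** If $v_0\le s$ and $I\le s$, then $v\le2s$ and $Q\le4s^2$. The fit stays within $4s$ of its starting point, and any two of its positions are within $5s$ of each other.

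We prove the following claim, with an absolute constant $\Lambda$.

> **Claim.** If the active mass never exceeds $M$ and $v_0+I\le b$, with $b>0$, then the fit travels at most $200e^{\Lambda M}b$.

The theorem follows by taking $G=\emptyset$, $M=2\kappa$ and $b=r_0$, and letting $T\to\infty$. If $r_0=0$, the fit is constant.

Fix $\alpha=1/400$ and $K=1600$. We use induction on $\lceil2M/\alpha\rceil$. From now on, "active" refers to the system in the claim unless another system is named.

**Step 3: Finding a gap.** At any time and for any $\sigma>0$, there is a threshold $\lambda\le\sigma/2$ with the following property. Let $H$ be the set of active grains with $r>\lambda$, and let $a$ be its mass. Then
$$\text{the amplitude for background }G\cup H\text{ is at most }\lambda/K,\qquad \lambda\ge\tfrac12e^{-5K^2a}\sigma.\tag{5}$$

To see this, put $\lambda_i=2^{-i}\sigma$ for $i\ge1$. Let $v_i$ be the amplitude obtained with threshold $\lambda_i$, and let $k_i$ be the active mass with residual in $(\lambda_{i+1},\lambda_i]$. Lemma 1 gives $v_i^2\le(1+k_i)^2(v_{i+1}^2+2k_i\lambda_i^2)$. Hence
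$$v_i\le e^{5K^2k_i}\max(v_{i+1},\lambda_{i+1}/K).\tag{6}$$
Lemma 1 also gives $v_i^2\le2M(1+M)^2\lambda_i^2$, which tends to zero. If $v_i>\lambda_i/K$ held for all $i$, then (6) would bound $v_i$ away from zero. So there is a first $i$ with $v_i\le\lambda_i/K$. Take $\lambda=\lambda_i$. Multiplying (6) over the preceding indices gives (5).

**Step 4: Epochs and phases.** Fix $0<\varepsilon<b$. We divide the time interval into *epochs*, possibly of zero duration. Each epoch has a scale $\sigma$ and a set $O$ of active grains of mass at most $\alpha$. The epoch is itself a system, with background $G\cup O$. At its start, its amplitude and all residuals of its active grains are at most $\sigma$.

The first epoch has $\sigma=20b$, and $O$ consists of the active grains with $r>20b$. This set has mass at most $\alpha$ by Markov's inequality.

When the inflow of an epoch reaches $\sigma$, the epoch ends. The next one has scale $5\sigma$ and keeps the living part of $O$. This is permitted by (B).

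An epoch with $\sigma<\varepsilon$ is called *small* and is not subdivided. Any other epoch is divided into *phases* as follows. Apply Step 3 at the current time, with the epoch's scale.

- If $a\le\alpha$, end the epoch. Start the next one with scale $\sigma/2$ and $O=H$.
- If $a>\alpha$, start a phase. This is the system with background $G\cup H$. It lasts until its inflow reaches $s=\lambda/K$ or the epoch ends. If the epoch continues, apply Step 3 again.

Everything stops at the end of the given interval. Scales never fall below $\varepsilon/2$, so by (5) the values of $s$ are bounded away from zero. Inflows over disjoint intervals sum to at most $\int_{\text{dead}}r+Wr_0<\infty$. There are therefore only finitely many epochs and phases.

**Step 5: Summing the scales.** Let $I_j$ be the inflow of epoch $j$, and let $I_j^O$ be the part due to $O$. The remaining parts, due to $G$, sum to at most $b$.

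Let $V_j$ be the supremum of $\int_Sr$ over active sets $S$ of mass at most $\alpha$, at the start of epoch $j$. By Cauchy–Schwarz, $V_0\le b$.

During epoch $j$, fact (B) shows that residuals in $O$ change by at most $4\sigma_j$, and that all other active residuals stay at most $5\sigma_j$. The epoch's amplitude stays at most $2\sigma_j$. So the grains of $O$ that die had initial residual integral at least $I_j^O-6\alpha\sigma_j$. It follows that
$$V_{j+1}\le V_j-I_j^O+15\alpha\sigma_j.$$
By construction, $\sigma_{j+1}\le\sigma_j/2+5I_j$. Summing both inequalities gives
$$\sum_j\sigma_j\le40b+10\Big(2b+15\alpha\sum_j\sigma_j\Big),\qquad\text{hence}\qquad\sum_j\sigma_j\le96b.\tag{7}$$
By (A), the fit travels at most $96b+5\varepsilon W$ during small epochs.

**Step 6: Summing the phases.** During a phase, grains in $H$ have residual at least $\lambda-4s\ge\lambda/2$. The mass of $H$ that dies is therefore at most $2s/\lambda=\alpha/2<a/2$. So the phase has active mass at most $M-a/2$. By induction, the fit travels at most $400e^{\Lambda(M-a/2)}s$ during the phase. If $M\le\alpha$, no phases occur, which starts the induction.

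Consider a phase whose inflow reaches $s$. Its amplitude is at most $2s\le\lambda/2$. Each dying grain of $H$ thus contributes at most $2r\le4r^2/\lambda$ to the inflow. Hence
$$s\le J+2\int_{\text{dying in }O}r+\frac4\lambda Q'.$$
Here $J$ is the inflow of the original system and $Q'$ is the dissipation of the epoch. All three terms count only deaths during the phase.

Multiply by $e^{-5K^2a}$ and use (5). Over epoch $j$, the second terms sum to at most $2\sigma_j$. By (B), the third terms sum to at most $32\sigma_j$. The epoch has at most one unfinished phase, for which $s\le\sigma_j$. By (7),
$$\sum_{\text{phases}}e^{-5K^2a}s\le b+35\sum_j\sigma_j\le3400b.$$
Choose $\Lambda$ so that $e^{(\Lambda/2-5K^2)\alpha}\ge13600$. Since $a>\alpha$ in every phase, the fit travels at most $100e^{\Lambda M}b$ during all phases together. Adding the small epochs and letting $\varepsilon\to0$ proves the claim. ∎

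### A.4 Proof of Theorem 3 and the corollaries

*Part 1.* Let $\varepsilon_s=\sup_{u,t\ge s}\|\theta_u-\theta_t\|$, which tends to zero. The measure $\mathbb P_t-\mu_t^s$ is carried by points added at times $u\in[s,t)$. Each such point has zero gradient at its $\theta_u$. Since $\nabla F_{\mathbb P_t}(\theta_t)=0$, we obtain
$$\|\nabla F_{\mu_t^s}(\theta_t)\|\le\beta\varepsilon_s.$$
Let $t\to\infty$ and then $s\to\infty$. In both limits the measures converge monotonically, hence in total variation. The integrals $\int\|\nabla h(z,\theta_\infty)\|^2d\mathbb P_t$ are bounded, because $\int h(z,\theta_t)\,d\mathbb P_t\le\Phi_0$. Cauchy–Schwarz therefore allows passage to the limit, giving $\nabla F_{\mu_\infty}(\theta_\infty)=0$.

*Part 2.* For a generation, $D_t=\Phi_s$ in (4). Rearranging gives the claim.

*Part 3.* Inequality (3) with $F'=R$ gives $\Phi_t\le(1+\kappa)\int h(z,\theta_t)\,d\mathbb P_t$. Take conditional expectations in (1) and iterate. Finally, $\frac\gamma2\|\theta_t-\theta_R\|^2\le R(\theta_t)\le\Phi_t$.

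*Corollaries.* In the first case of Corollary 1, the decomposition from Part 1 gives $\mathbb P_t\to\mu_\infty+(1-|\mu_\infty|)\delta_{z(\theta_\infty)}$. In the second, $\mathbb P_t$ is an average of $\mathbb P_0$ and the $Q(\theta_u)$ in which the weight of each fixed term tends to zero. Hence $\mathbb P_t\to Q(\theta_\infty)$. Corollary 2 is a special case of Part 1. ∎

### A.5 Proof of Theorem 4

**Step 1: Springs.** We first work with energies of the form
$$\|\theta\|^2+\sum_iS_i(y_i-\langle u_i,\theta\rangle)^2.$$
Each summand is a *spring*, with stiffness $S_i$ and tension $T_i=S_i(y_i-\langle u_i,\theta\rangle)$ at the minimizer. A *move* either attaches a spring with zero tension or cuts a spring.

Fix $\eta=1/M$, where $M\ge M_0$ is an integer and $M_0$ is a sufficiently large absolute constant. All constants in $O(\cdot)$ are absolute. Take orthonormal vectors $e_0,p_0,e_1,p_1,\dots$. A level-$j$ spring with *tilt* $\tau\in[-2,2]$ has the following direction and stiffness:
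$$u_0(\tau)=p_0+\tau e_0,\quad S_0=\eta^{-3};\qquad u_j(\tau)=p_j+\tau(e_j+e_{j-1}),\quad S_j=\eta^{-2}\quad(j\ge1).$$

*Device $j$* consists of the springs of levels at most $j$. Its interior coordinates are those along $p_0,\dots,p_j$ and $e_0,\dots,e_{j-1}$. It interacts with everything else only through $\zeta=\langle e_j,\theta\rangle$. After minimization over the outside coordinates, the rest of the energy has the form $c^{-1}(\zeta-\zeta_0)^2+\text{const}$. We call $c$ the *compliance*.

The *state* of a device is its list of springs and tensions. Let $g$ be the $e_j$-component of $\sum_iT_iu_i$, called the *output*. Let $U$ be the squared norm of the interior part of this sum, plus $\sum_iT_i^2/S_i$.

By the first-order conditions, the interior part of $\theta$ equals that of $\sum_iT_iu_i$, and $\zeta=\zeta_0+cg$. The minimal energy is thus $U+cg^2$ plus the constant. The effect of moves on a state depends on $c$ but not on $\zeta_0$.

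For $U>0$ and $3g^2\le U$, define the *standard state* $[g,U]_j$ recursively. It has one level-$j$ spring, with tension $T>0$ and tilt $\tau=g/T$.

- For $j=0$, the tension is given by $U=T^2(1+\eta^3)$.
- For $j\ge1$, it is given by $U=g^2+T^2(1+\eta^2+\eta^{3/2})$, and device $j-1$ is in state $[0,\eta^{3/2}T^2]_{j-1}$.

In both cases $|\tau|\le1$, and the state has the stated values of $g$ and $U$.

**Lemma 2 (Nearly Lossless Control).** Put $\delta_j=\eta^{1+j/4}$. If $c\in[1/9,1]$ and
$$U'+cg'^2\le(1-\delta_j)(U+cg^2),$$
then finitely many moves lead from $[g,U]_j$ to $[g',U']_j$. They use at most two springs per level at a time, and they cut every spring present at the start.

**Step 2: Preparations for Lemma 2.** The intervals $[(1-2\delta_j)^k,(1-\delta_j)^k]$, $k\ge1$, cover $(0,1-\delta_j]$. By passing through rescaled copies of the target, we may assume that the energy ratio lies in $[1-2\delta_j,1-\delta_j]$. We normalize the initial energy to $1$ and take $\zeta_0=0$.

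Put $\omega=c$ if $j=0$, and $\omega=1+c$ otherwise. For two tilts $\tau,\tau'$, write
$$a^2=1+\omega\tau^2+S_j^{-1},\qquad a'^2=1+\omega\tau'^2+S_j^{-1},\qquad b=1+\omega\tau\tau'.$$
Then $b>0$ whenever $|\tau-\tau'|\le1$, and
$$a^2a'^2-b^2=\omega(\tau-\tau')^2+(a^2+a'^2)S_j^{-1}-S_j^{-2}.\tag{8}$$
Suppose level $j$ has a single spring, with tilt $\tau$, tension $T$ and label $y$. Let $f$ be the output of device $j-1$, with $f=0$ if $j=0$. The first-order conditions give
$$y=Ta^2+\tau f,\qquad\langle u_j(\tau'),\theta\rangle=Tb+\tau'f.\tag{9}$$

**Step 3: Lemma 2 for $j=0$.** Attach tilt $\tau'$ and cut tilt $\tau$, where $|\tau-\tau'|\le1$. By (9), the tension stays positive and the energy is multiplied by $\chi=b^2/(a^2a'^2)$. By (8),
$$\frac{c(\tau-\tau')^2}{a^2a'^2}\le1-\chi\le(\tau-\tau')^2+2\eta^3.$$
Starting from the initial tilt $\tau$, make the excursion $\tau\to\tau+s\to\tau$, with $s\in[0,1]$. Then go to the target tilt in $8/\eta$ equal steps.

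For $s=0$, the total loss is at most $\eta/2+O(\eta^2)\le\eta$. For $s=1$, it is at least $1/162>2\eta$. By continuity, some $s$ gives exactly the required final energy. The tilt, the energy and the sign of the tension determine the state.

**Step 4: Lemma 2 for $j\ge1$.** A *rest state* $(\tau,A,B)$ has one level-$j$ spring, with tilt $\tau$ and label $Aa$, and has device $j-1$ in state $[0,B]_{j-1}$. Its energy is $A^2+B$. The initial and target states are rest states with
$$A>0,\qquad A^2=1-O(\eta),\qquad \eta^{3/2}/8\le B\le\eta^{3/2}.$$
Interpolate $\tau$, $A^2$ and $B$ linearly between them in $4/\eta$ steps. Then add $\eta$ to the tilt at every odd index. Consecutive rest states $(\tau,A,B)$ and $(\tau',A',B')$ now satisfy
$$\eta/2\le|\tau'-\tau|\le3\eta/2,\qquad A'-A=O(\eta^2).$$
Their energies differ by some $\Delta\in[\eta\delta_j/4,\eta\delta_j/2]$. We show how to pass from one to the next.

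With only the old spring present, choose $f$ so that $\langle u_j(\tau'),\theta\rangle$ equals the new label $A'a'$. By (8) and (9),
$$f=\frac{a\,[\,aa'(A'-A)+(aa'-b)A\,]}{\tau'-\tau+\eta^2\tau'}=O(\eta).$$
Symmetrically, with only the new spring present, some output $f'=O(\eta)$ makes $\langle u_j(\tau),\theta\rangle$ equal to the old label.

Let $c_1,c_2,c_3$ be the compliances seen by device $j-1$ with the old spring, both springs, and the new spring, respectively. Each $c_i^{-1}$ is at least $1$, because of the term $\|\theta\|^2$. Testing the direction $e_{j-1}-\tau p_j$, or $e_{j-1}-\tau'p_j$ for $c_3$, shows
$$c_i^{-1}\le1+4+\eta^{-2}(\tau'-\tau)^2\le9.$$
Put $U_1=B-c_1f^2-\Delta/3$ and $U_2=U_1+c_2(f^2-f'^2)-\Delta/3$. Proceed as follows.

1. Move device $j-1$ from $[0,B]_{j-1}$ to $[f,U_1]_{j-1}$. Attach the new spring, which receives exactly the label $A'a'$.
2. Move the device to $[f',U_2]_{j-1}$. By the choice of $f'$, the old spring now has zero tension. Cut it.
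3. Move the device to $[0,B']_{j-1}$.

Attaching or cutting at zero tension changes neither the energy nor the other tensions. The first two device operations lose $\Delta/3$ each by definition. The third must therefore lose $\Delta/3$ as well.

We check that the induction hypothesis permits all three. Since $U_1,U_2=B+O(\eta^2)$ and $f^2,f'^2=O(\eta^2)$, the standard states exist. The energies of device $j-1$ are $O(\eta^{3/2})$, whereas
$$\Delta/3\ge\eta^{5/4}\delta_{j-1}/12.$$
For $M_0$ large, each operation thus loses at least the fraction $\delta_{j-1}$ of the device's energy. This proves Lemma 2.

**Step 5: Reversals.** Use $L$ levels, and put $\delta=\delta_{L-1}$ and $e=e_{L-1}$. The top device has compliance $1$, so $\langle e,\theta\rangle=g$. By Lemma 2, we can visit successively the states
$$\big[(-1)^k\sqrt{E_k}/2,\;3E_k/4\big]_{L-1},\qquad E_k=(1-\delta)^k.$$
For $k\le N=\lfloor1/(2\delta)\rfloor$ we have $E_k\ge1/2$, so $(-1)^k\langle e,\theta\rangle\ge1/\sqrt8>1/3$. Moreover, $N\ge M^{L/4}$.

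**Step 6: From springs to samples.** In Example 2, $\beta=1$ and
$$\frac2\gamma F_{\mathbb P}=\|\theta\|^2+\frac\kappa n\sum_i(y_i-\langle x_i,\theta\rangle)^2.$$
Initial energy $1$ therefore means $r_0=1$.

Suppose $2L\le m$. Represent a spring by $q=\lfloor n/(2L)\rfloor\ge n/(4L)$ copies of a point with feature $\sqrt{nS/(\kappa q)}\,u$ and correspondingly scaled label. Fill the remaining places with null points. Each move consists of $q$ exchanges with null points. Refreshing the null points makes each reversal a generation.

The features have norm at most $1$ provided $36LM^3\le\kappa$. Take
$$\kappa_0=36M_0^3,\qquad L=\min\{\lfloor m/2\rfloor,\lfloor\kappa/\kappa_0\rfloor\},\qquad M=\big\lfloor(\kappa/(36L))^{1/3}\big\rfloor\ge M_0.$$
Then $\log N$ is at least a constant multiple of $L\log(1+\kappa/L)$. Either $m/3\le L\le m$, or $L\ge\kappa/(2\kappa_0)\ge\Gamma_*/(2\kappa_0)$. In both cases $\log N\ge c_0\Gamma_*$.

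In Example 1, $\beta=1/4$. Use the same finite schedule, with initial labels $\frac12+\varepsilon y_i/4$. By the implicit function theorem, all fits and labels are smooth in $\varepsilon$. Differentiating the first-order conditions and the labeling rule at $\varepsilon=0$ gives exactly the least-squares run with the same $\kappa$. Thus the fits are $\varepsilon\theta_t+o(\varepsilon)$, and a second-order expansion of $h$ gives $r_0=\varepsilon+o(\varepsilon)$. Since $1/\sqrt8>1/3$, a sufficiently small $\varepsilon>0$ works. ∎

### A.6 Proof of Theorem 5

Call $d$ points with the standard basis as features *anchors*. We only ever *refresh* them, which means replacing a point by the same feature with the current prediction as label. This ensures $\frac1n$-strong convexity. Call a sample *inconsistent* if its points with nonzero features cannot be interpolated.

Refreshing preserves inconsistency. Indeed, let $H=\sum_jx_jx_j^\top$, let $\theta$ be the fit before point $i$ is refreshed, and suppose $\theta^+$ interpolates afterwards. Then
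$$H(\theta-\theta^+)=x_i(y_i-\langle x_i,\theta^+\rangle),\qquad\langle x_i,\theta-\theta^+\rangle=0.$$
Taking the inner product with $\theta-\theta^+$ gives $\theta=\theta^+$. So the old sample was already interpolated.

It suffices to steer any inconsistent sample with anchors into a given open ball, while keeping it inconsistent.

The anchors determine a unique interpolant, and some other point $(x,y)$ with $x\ne0$ violates it. Exchange all remaining points for null points, of which there are then at least $d$. Let $\theta$ be the resulting fit. The point $(x,y)$ has nonzero residual at $\theta$, since otherwise the normal equations would make the anchors' residuals vanish too.

Put $H_0=I+xx^\top$. Choose $\vartheta$ in the ball so that $u=\vartheta-\theta$ and $H_0^{-1}x$ are linearly independent. Exchange $d-1$ null points for self-labeled points whose features form an orthonormal basis of $u^\perp$. The fit does not change, and $\vartheta$ interpolates these points.

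Now refresh $(x,y)$. The fit moves to $\theta'$, where $\theta'-\theta$ is a nonzero multiple of $H^{-1}x$. Since $Hu=H_0u$, this displacement is not parallel to $u$. Hence there is a unit vector $x'$ orthogonal to $\vartheta-\theta'$ but not to $u$. Exchange another null point for the self-labeled point with feature $x'$.

The $d$ new features are linearly independent, and $\vartheta$ interpolates all $d$ new points. Keep these points and refresh the others cyclically. The loss of the kept points acts as a strongly convex regularizer with minimizer $\vartheta$. By Theorem 3, the fit converges to $\vartheta$, so it enters the ball in finite time. The sample is still inconsistent.

Repeating this for a countable base of balls proves the theorem. ∎
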